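# Minimax Efficiency of Conformalized Regression at Miscoverage Levels Below $d/N$

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal interval is valid at every miscoverage level $\alpha$, but it is useful only when its length is close to that of the oracle interval. We determine how small $\alpha$ can be for this to remain possible, given $N$ observations, conditional quantiles that are linear in $d$ covariates, and an arbitrary covariate law. Suppose the conditional density is bounded above and below on its support. For $1/N\lesssim\alpha\ll d/N$, the minimax length deviation is $\min\{1,(d/N)^{3/2}\alpha^{-1/2}\}$, up to a factor $\log^3(d/(\alpha N))$. This factor disappears if the quantiles may depart from linearity by $d/N$. Up to logarithms, $1/\alpha+d/\alpha^{1/3}$ observations are therefore necessary and sufficient for a fixed small tolerance. Linear conformalized quantile regression needs at least order $d/\alpha$, however it is trained. The upper bound is attained by a new split conformal method with distribution-free coverage, and the lower bound holds for all procedures. Both extend to densities that vanish polynomially at the ends of their support.

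## 1 Introduction

When a missed outcome is costly, prediction intervals are needed at very high confidence. Conformal prediction (Vovk et al., 2005) turns an i.i.d. sample into a set $\mathcal C(X)$ satisfying
$$\mathbb P[Y\in\mathcal C(X)]\ge1-\alpha \tag{1}$$
for a new pair $(X,Y)$, whatever the distribution. The cost of lowering $\alpha$ appears in the *efficiency* of the set, that is, in its length.

Yao, He and Gastpar (2026) asked how efficiency depends jointly on $\alpha$, the training size $n$ and the calibration size $m$. For linear conformalized quantile regression (CQR) trained by SGD, they state a length deviation bound of order $n^{-1/2}+(\alpha^2n)^{-1}+m^{-1/2}+e^{-\alpha^2m}$. This vanishes only when $n$ and $m$ are much larger than $\alpha^{-2}$. An upper bound for one method leaves open which values of $\alpha$ are out of reach for every method.

A natural guess is $\alpha\approx d/n$, since a linear fit under-covers by about $d/n$ (Bai et al., 2021). We show that linear bands do break down there, but that the statistical limit lies much further out. For densities bounded above and below, it is at $\alpha\approx\max\{1/N,(d/N)^3\}$, where $N=n+m$.

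**Contributions.** Let the conditional tail mass within distance $t$ of the end of the support be of order $t^\nu$. The case $\nu=1$ is that of a density bounded above and below.

- **A finite-sample upper bound.** We introduce conformalized ellipsoid regression (CER, Algorithm 1). Its length deviation is $O\big(\alpha^{1/\nu}+(d/n)^{1/\nu}\sqrt{d/(\alpha n)}\big)$ as soon as $m\ge1/\alpha-1$ (Theorem 3.2). The bound has no logarithms and needs no condition on the covariates.
- **A lower bound for all procedures.** The second term cannot be improved, apart from a power of $\log(d/(\alpha N))$, even if coverage is required only inside the model (Theorem 4.1).
- **Phase transitions.** Up to logarithms, tolerance $\epsilon$ takes $1/\alpha+d(\alpha\epsilon^2)^{-\nu/(\nu+2)}$ observations (Corollary 4.2). Every method that returns a band with affine endpoints needs $\Omega(d/\alpha)$ (Proposition 4.1).

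## 2 Preliminaries

**Conditional quantiles and length deviation.** Let $0<\alpha\le1/2$, and let $q_\gamma(x)$ be the $\gamma$-quantile of $Y$ given $X=x$. The oracle interval is $\mathcal C^*(x)=[q_{\alpha/2}(x),q_{1-\alpha/2}(x)]$. We use the criterion of Yao et al. (2026),
$$\mathrm{Dev}(\mathcal C)=\mathbb E\,\big|\,|\mathcal C(X)|-|\mathcal C^*(X)|\,\big|. \tag{2}$$
Here $|\mathcal C|$ is Lebesgue measure. The expectation is over the sample, the test point and any randomization.

**Split conformal prediction.** A score is fitted on $n$ observations and evaluated on $m\ge1/\alpha-1$ others. Let $\hat q$ be the $\lceil(1-\alpha)(m+1)\rceil$-th smallest of these values. The set of labels with score at most $\hat q$ satisfies (1) for every distribution (Vovk et al., 2005; Lei et al., 2018).

**Notation.** We write $r_-=\max\{-r,0\}$, $r_+=\max\{r,0\}$ and $\|v\|_H^2=v^\top Hv$. The constants $c,C$, and those implied by $O$ and $\asymp$, depend only on the parameters $\nu,f_{\min},f_{\max}$ of Assumption 3.2.

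## 3 Analysis of Conformalized Ellipsoid Regression (CER)

### 3.1 Problem Setup for CER

**Data model.** All observations are i.i.d. on $\mathbb R^d\times\mathcal Y$, where $\mathcal Y=[-1,1]$. The law of $X$ is arbitrary and unknown.

**Learning objective.** For each end of the interval we learn a linear predictor $\theta^\top x$ and a width $w(x)$. The width should be small on average. The amount by which $Y$ overshoots the predictor, in units of $w(X)$, should have a small second moment.

**Learning algorithm.** The tuning parameters are $\nu\ge1$ and $\tau,\lambda>0$. A *lower fit* uses two batches of $n'=\lfloor n/4\rfloor$ observations.

Let $V$ be the span of the covariates $x_1,\dots,x_{n'}$ of the first batch. All matrices below act on $V$. Among the matrices $\sum_i\omega_ix_ix_i^\top$ with $\omega_i\ge0$ and $\sum_i\omega_i=\dim V$, let $M$ be the unique one of largest determinant. Put
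$$H_0=2M,\qquad \mathcal E=\{x\in V:\|x\|_{H_0^{-1}}\le1\}.$$

The second batch is read once, starting from the state $(\theta,H)=(0,H_0)$. Observations with $x\notin\mathcal E$ leave the state unchanged. For the others, compute
$$w=\max\{\tau,\|x\|_{H^{-1}}\},\qquad r=y+\tau/4-\theta^\top x, \tag{3}$$
and update
$$(\theta,H)\leftarrow\Big(\theta+\big(w^{\nu-1}-r_-/w^2\big)H^{-1}x,\ \ H+\lambda\,\mathbf 1\{r\le2w\}\,xx^\top/w^2\Big). \tag{4}$$
The predictor thus drifts upward and is pushed back when a response falls below it. The width shrinks only when a response lands near or below the predictor.

The pass is divided into epochs of lengths $1,2,4,\dots$, for as long as a whole epoch fits in the batch. Between epochs we reset
$$(\theta,H)\leftarrow\big((H+H_0)^{-1}H\theta,\ (H+H_0)/2\big). \tag{5}$$
The fit returns the state held just before a uniformly random step of the last epoch. Its score is $S(x,y)=r_-/w$ for $x\in\mathcal E$, and $0$ otherwise. An *upper fit* is the same construction with $y$ replaced by $-y$.

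Computing $M$ is a convex program. The pass then costs $O(d^2)$ per observation and $O(d^3)$ per epoch.

> **Algorithm 1: Conformalized Ellipsoid Regression (CER)**
>
> 1. If $n<4$ or $\tau>1$, return $\mathcal Y$.
> 2. Split the training set into two halves. On each half compute a lower fit and an upper fit.
> 3. Let $S_{\max}$ be the maximum of the four scores, and compute its threshold $\hat q$ on the calibration set.
> 4. Return the interval $\mathcal C(x)=\{y\in\mathcal Y:S_{\max}(x,y)\le\hat q\}$.

### 3.2 Theoretical Results for Efficiency of CER

The following assumptions are required for almost every $x$.

**Assumption 3.1 (Well-specification up to $\eta$).** For $\gamma\in\{\alpha/2,1-\alpha/2\}$ there is $\theta^*(\gamma)\in\mathbb R^d$ with $|q_\gamma(x)-x^\top\theta^*(\gamma)|\le\eta$.

**Assumption 3.2 (Regularity of the conditional density).** Given $X=x$, the response has a density supported on an interval $I(x)=[a(x),\bar a(x)]\subset\mathcal Y$. On this interval,
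$$f_{\min}\,\delta^{\nu-1}\le f(y\mid x)\le f_{\max}\,\delta^{\nu-1},\qquad \delta=\min\{y-a(x),\bar a(x)-y\},$$
where $\nu\ge1$ and $0<f_{\min}\le f_{\max}<\infty$.

Let $\mathfrak P_\eta$ be the class of distributions satisfying both assumptions.

**Remark 3.1.** After rescaling $Y$, the model of Yao et al. (2026) lies in $\mathfrak P_0$ with $\nu=1$. They also require one common support for all $x$. That support is then itself a prediction set with deviation at most $\alpha/f_{\min}$, so small $\alpha$ poses no intrinsic difficulty. We let the support move with $x$, as it does in a linear model with bounded noise. Our lower bounds use this freedom.

Put $c_*=\min\{1,f_{\min}/(\nu2^\nu)\}$. Among subsets of $I(x)$ of a given measure, the integral of $\delta^{\nu-1}$ is smallest at the ends. Hence
$$\mathbb P[Y\in E\mid X=x]\ge c_*|E|^\nu\qquad\text{for measurable }E\subset I(x). \tag{6}$$
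By Jensen's inequality, every set satisfying (1), including $\mathcal C^*$, obeys
$$\mathbb E|I(X)\setminus\mathcal C(X)|\le(\alpha/c_*)^{1/\nu}. \tag{7}$$
With $g_-=2^{-\nu}c_*$ and $g_+=\max\{1,f_{\max}\}$, we tune CER by
$$\tau=4\eta+4(\alpha/c_*)^{1/\nu}+(d/n)^{1/\nu},\qquad \lambda=\frac{g_-}{18\cdot4^\nu g_+}. \tag{8}$$

For a state of a lower fit, let $u(x)=x^\top(\theta-\theta^*(\alpha/2))$. Define its risk on a fresh observation by
$$R=\mathbb E_{X,Y}\big[\mathbf 1_{\mathcal E}(X)\,(|u|+w)\,w^{\nu-1}+S^2\big]. \tag{9}$$

**Theorem 3.1 (Error of the ellipsoid fit).** *Suppose Assumptions 3.1 and 3.2 hold, $n\ge4$ and $\tau\le1$. The returned lower fit satisfies*
$$\mathbb P[X\notin\mathcal E]\le8d/n,\qquad \mathbb E R\le C\tau^\nu.$$
*By symmetry, so does the upper fit.*

**Theorem 3.2 (Efficiency of CER).** *Let $m\ge1/\alpha-1$. CER satisfies (1) for every distribution on $\mathbb R^d\times\mathcal Y$. On $\mathfrak P_\eta$,*
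$$\mathrm{Dev}(\mathcal C)\le C\left(\alpha^{1/\nu}+\frac1{\sqrt\alpha}\Big(\frac dn+\eta^\nu\Big)^{\frac1\nu+\frac12}\right). \tag{10}$$

The proofs are in Appendix A. To see where the rate comes from, take $\eta=0$ and $\alpha\le d/n$. By Theorem 3.1 the mean width is of order $(d/n)^{1/\nu}$, and the score has second moment $O(d/n)$. Calibration therefore multiplies the width by $O(\sqrt{d/(\alpha n)})$.

## 4 Analysis of Arbitrary Procedures

### 4.1 Problem Setup for the Minimax Problem

A *procedure* maps $N$ observations and a test covariate to a measurable set, possibly at random. It need not split the data or return an interval. It is *valid on a class* if (1) holds throughout that class. It is *distribution-free* if (1) holds for all laws on $\mathbb R^d\times\mathcal Y$.

An *affine band* is a procedure that returns $[l(x),\bar l(x)]$, or its intersection with $\mathcal Y$, where $l$ and $\bar l$ are affine functions chosen from the sample. Linear CQR and linear conformalized median regression are affine bands for every optimizer and every data split.

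In this section $c_0>0$ is a sufficiently small constant depending only on $\nu$. We take $f_{\min}\le c_0$ and $f_{\max}\ge1/c_0$, and write
$$\kappa=\frac d{\alpha N},\qquad \mathsf r=\Big(\frac dN\Big)^{1/\nu}\sqrt\kappa.$$

### 4.2 Theoretical Results for Minimax Efficiency

**Theorem 4.1 (Lower bound).** *Let $1/(12N)\le\alpha\le c_0\min\{1,d/N\}$.*

*(a) Every procedure valid on $\mathfrak P_0$ satisfies*
$$\sup_{\mathfrak P_0}\mathbb E\big[|\mathcal C(X)|-|\mathcal C^*(X)|\big]\ge c\min\Big\{1,\frac{\mathsf r}{(\log\kappa)^{2+1/\nu}}\Big\}.$$

*(b) For $\eta=(d/N)^{1/\nu}$, every procedure valid on $\mathfrak P_\eta$ satisfies*
$$\sup_{\mathfrak P_\eta}\mathbb E\big[|\mathcal C(X)|-|\mathcal C^*(X)|\big]\ge c\min\{1,\mathsf r\}.$$

The proof lowers the support sharply at a few unknown covariate values. A valid procedure that cannot locate these spikes must widen its set at a constant fraction of all covariates. The difficulty is that linearity makes each spike shift the support slightly at many other covariates, which could reveal its location. We hide these shifts behind a random linear term and a change in the shape of the noise.

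**Proposition 4.1 (Affine bands).** *Let $d\ge2$ and $\alpha\le c_0\min\{1,d/N\}$. Every affine band valid on $\mathfrak P_0$ has $\sup_{\mathfrak P_0}\mathrm{Dev}\ge1/16$.*

**Corollary 4.1 (Minimax rate).** *Let $2/N\le\alpha\le c_0\min\{1,d/N\}$. For $\eta=(d/N)^{1/\nu}$,*
$$\inf_{\mathcal C\ \text{distribution-free}}\ \sup_{\mathfrak P_\eta}\mathrm{Dev}(\mathcal C)\asymp\min\{1,\mathsf r\}.$$
*For every smaller $\eta\ge0$, the same holds up to a factor $(\log\kappa)^{2+1/\nu}$.*

**Corollary 4.2 (Sample complexity).** *Let $C\alpha^{1/\nu}\le\epsilon\le c$. Let $N^*$ be the least sample size at which some distribution-free procedure has $\sup_{\mathfrak P_0}\mathrm{Dev}\le\epsilon$. Then*
$$c\left(\frac1\alpha+\frac{d\,(\alpha\epsilon^2)^{-\nu/(\nu+2)}}{\log^4(1/\alpha)}\right)\le N^*\le C\left(\frac1\alpha+d\,(\alpha\epsilon^2)^{-\nu/(\nu+2)}\right).$$

The proofs are in Appendix B.

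#### 4.2.1 Phase Transitions of the Minimax Rate

**Regimes of $\alpha$.** Take $\nu=1$ and $1\ll d\ll N$, and ignore logarithms.

- At $\alpha\approx d/N$, the minimax deviation is of order $d/N$. Below this level, affine bands have worst-case deviation of order one.
- For $\max\{1/N,(d/N)^3\}\ll\alpha\ll d/N$, the minimax deviation grows like $\alpha^{-1/2}$ but still tends to zero.
- Below $\max\{1/N,(d/N)^3\}$, every distribution-free procedure has worst-case deviation of order one.

**Data allocation.** Taking $m=\lceil1/\alpha\rceil-1$ and training on all remaining data attains the upper bound in Corollary 4.1.

## 5 Related Works

**Quantile regression.** Smith (1994) and Chernozhukov (2005) develop fixed-dimensional asymptotics for boundary and extremal regression quantiles. Bai et al. (2021) identify the coverage bias of order $d/n$. Gibbs et al. (2025) correct it at a fixed level in proportional asymptotics. Guarantees for interval predictor models use order $d/\alpha$ observations (Campi et al., 2009), and Lauer (2023) shows that a margin can replace the dimension in such guarantees. Our results identify the margin needed when the covariate geometry is unknown.

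**Efficiency analysis of conformal prediction.** CQR is due to Romano et al. (2019). Oracle comparisons appear in Lei et al. (2018), Sesia and Candès (2020), and Le Bars and Humbert (2025). Our question and criterion come from Yao et al. (2026). Since then, Isaev et al. (2026) have proved high-probability bounds for CQR and minimax bounds for calibrating a fixed score. Das et al. (2026) study the choice of split. Wang (2026) lets $\alpha\to0$ for heavy-tailed responses in fixed dimension. To our knowledge, no earlier work gives the minimax length for $\alpha\ll d/N$.

**Techniques.** Scaling the CQR correction by an uncertainty estimate was proposed by Rossellini et al. (2024). Update (4) and its quadratic potential are related to the second-order perceptron (Cesa-Bianchi et al., 2005) and the online Newton step (Hazan et al., 2007). The usual log-determinant analysis of such methods loses a logarithm, which Lemma A.3 avoids.

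Nearly orthogonal features were used to amplify misspecification by $\sqrt d$ by Du et al. (2020) and Lattimore et al. (2020). The latter also use optimal design for their upper bound. Theorem 4.1(b) follows their idea, with the polynomial construction of DeVore (2007). Part (a) obtains the amplification without misspecification, using moment matching, a standard device in lower bounds (Lepski et al., 1999).

## 6 Limitations, Discussion, and Future Work

**Sharpness.** Under exact linearity, a power of $\log\kappa$ separates the upper and lower bounds, and we do not know which is tight. We make no optimality claim for $\alpha\gg d/N$. Proposition 4.1 is a worst-case statement whose proof uses rare covariate directions, and CQR may do better on well-conditioned designs.

**Scope.** The response is bounded. The tuning (8) uses $\nu,f_{\min},f_{\max}$ and $\eta$, although coverage holds for any tuning. The constants are large, and we report no experiments. Adaptation to $\nu$ and unbounded responses are left open.

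## 7 Conclusion

Below $\alpha\approx d/N$, the minimax excess length is, up to logarithms, the boundary resolution $(d/N)^{1/\nu}$ multiplied by $\sqrt{d/(\alpha N)}$. A split conformal method with learned widths attains this rate for every covariate law. It remains efficient at confidence levels where every affine band fails in the worst case.

## Appendix A: Proofs of Results for CER

Auxiliary notation is local to each appendix.

### A.1 Proof of Theorem 3.1

Let $\theta_*$ be the orthogonal projection of $\theta^*(\alpha/2)$ onto $V$. We first control the initial ellipsoid. We then show that the sum of two potentials decreases in proportion to $R$.

**Lemma A.1.** *We have $\mathbb P[X\notin\mathcal E]\le2d/(n'+1)$, and $\|\theta_*\|_{H_0}^2\le8d$ almost surely.*

*Proof.* The second claim follows from $|\theta_*^\top x_i|\le1+\eta\le2$.

For the first, take optimal weights $\omega_i$ and the optimal matrix $M$ for $n'+1$ points. Let their span have dimension $k$. The case $k=0$ is trivial. The first-order optimality condition gives $x_i^\top M^{-1}x_i\le1$ for all $i$ (Kiefer and Wolfowitz, 1960).

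Suppose $\omega_i\le1/2$. Since $M-\omega_ix_ix_i^\top\succeq(1-\omega_i)M$, the other points have the same span. Let $M'$ be their optimal matrix. Rescaling the remaining weights shows that
$$\log\frac{\det M'}{\det M}\ge\log(1-\omega_i)+k\log\frac k{k-\omega_i}\ge\log(1-\omega_i)+\omega_i.$$
Also $\operatorname{tr}(M^{-1}M')\le k$. With $\varphi(t)=t-1-\log t\ge0$, the eigenvalues $t_j$ of $M^{-1}M'$ therefore satisfy
$$\sum_j\varphi(t_j)\le\varphi(1-\omega_i)\le\varphi(1/2).$$
Thus every $t_j\ge1/2$, so $2M'\succeq M$. It follows that $x_i$ lies in the ellipsoid built from the other points. At most $2d$ indices have $\omega_i>1/2$, and exchangeability gives the claim. ∎

Now condition on the first batch. Both (4) and (5) preserve $H\succeq H_0$, so $\tau\le w\le1$ on $\mathcal E$.

For $x\in\mathcal E$, let $Z=Y+\tau/4-\theta_*^\top x$, with conditional distribution function $F$. By (6),
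$$|a(x)-\theta_*^\top x|\le\eta+(\alpha/c_*)^{1/\nu}\le\tau/4. \tag{11}$$
The support of $Z$ therefore starts in $[0,\tau/2]$. Assumption 3.2 and (6) give
$$F(t)\le g_+t_+^\nu\quad\text{for all }t,\qquad F(t)\ge\min\{1,g_-t^\nu\}\quad\text{for }t\ge\tau. \tag{12}$$
Since $r=Z-u$ and $Z\ge0$, we have $r_-\le u_+$.

The first potential is $\Psi=\|\theta-\theta_*\|_H^2$. A prime denotes the value after one update (4).

**Lemma A.2.** *For a fixed state and $x\in\mathcal E$,*
$$\mathbb E[\Psi'-\Psi\mid x]\le-\tfrac14\Big((|u|+w)w^{\nu-1}+\mathbb E[S^2\mid x]\Big)+\frac{20}{g_-}\,w^\nu\,\mathbf 1\{u\ge-w\}.$$

*Proof.* Put $\rho=\|x\|_{H^{-1}}\le w$, $\mu=u/w$ and $\xi=w^{\nu-1}-r_-/w^2$. Using $r_-^2\le ur_-$ and $w\le1$,
$$\|\theta'-\theta_*\|_H^2-\Psi=2\xi u+\xi^2\rho^2\le(2\mu+1)w^\nu-ur_-/w^2.$$
Moreover $|(\theta'-\theta_*)^\top x|=|u+\xi\rho^2|\le|u|+w$. The matrix is updated when $Z\le u+2w$. Hence
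$$\mathbb E[\Psi'-\Psi\mid x]\le(2\mu+1)w^\nu-G+U, \tag{13}$$
where
$$G=\mathbb E[ur_-\mid x]/w^2\ge\mathbb E[S^2\mid x],\qquad U=\lambda(|\mu|+1)^2F(u+2w).$$
If $\mu\le-2$, then $U=0$. If $|\mu|<2$, then $U\le9\lambda g_+(4w)^\nu\le w^\nu/2$.

*Case $\mu<-1$.* Here $G=0$, and (13) is at most $(2\mu+\frac32)w^\nu\le-\frac14(|\mu|+1)w^\nu$.

*Case $-1\le\mu<2$.* Here (13) is at most $\frac{11}2w^\nu-G$. This suffices because $|\mu|+1\le3$ and $g_-\le1$.

*Case $\mu\ge2$.* Now $u/2\ge w\ge\tau$, so
$$G\ge\tfrac12\mu^2F(u/2)\ge\tfrac12g_-\mu^2w^\nu.$$
By (12), $F(u+2w)\le F(2u)\le4^\nu(g_+/g_-)F(u/2)$. Since $(\mu+1)^2\le\frac94\mu^2$, this gives $U\le\frac18\mu^2F(u/2)\le G/4$. Also
$$G/4\ge g_-\mu^2w^\nu/8\ge(3\mu-18/g_-)w^\nu.$$
Thus (13) is at most $(1-\mu+18/g_-)w^\nu-G/2$, which implies the claim. ∎

The positive term in Lemma A.2 is paid for by a second potential, which measures how much the widths still have to shrink. For an epoch of length $s$, define
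$$\Gamma_s(H)=\min_{J\succeq H}\Big\{\log\frac{\det J}{\det H}+s\,W(J)\Big\},\qquad W(J)=\mathbb E_X\big[\mathbf 1_{\mathcal E}(X)\|X\|_{J^{-1}}^\nu\big].$$
The minimum exists because the objective is continuous and coercive on $\{J\succeq H\}$. This potential is used only in the analysis.

**Lemma A.3.** *Let $H\succeq H_0$, and let $J$ attain $\Gamma_s(H)$.*

1. *We have $0\le\Gamma_s(H)\le sW(H)$ and $sW(J)\le2d$.*
2. *For $x\in\mathcal E$,*
$$\mathbb E[\Gamma_s(H')-\Gamma_s(H)\mid x]\le-\frac{\lambda g_-}2\Big(w^\nu\mathbf 1\{u\ge-w\}-\tau^\nu-2^\nu\|x\|_{J^{-1}}^\nu\Big).$$
3. *The values after the reset (5) satisfy $\Gamma_{2s}(H^+)\le\Gamma_s(H)+d\log8$ and $\Psi^+\le\Psi/2+4d$.*

*Proof.* For part 1, both terms of the objective are nonnegative, and $H$ is feasible. The matrices $tJ$ with $t\ge1$ are also feasible. The derivative of the objective along them at $t=1$ is $\dim V-\frac\nu2sW(J)$, and it must be nonnegative.

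For part 2, suppose the matrix is updated. Then $J+\lambda xx^\top/w^2$ is feasible for $H'$, and its value of $W$ is at most $W(J)$. Therefore
$$\Gamma_s(H')-\Gamma_s(H)\le\log\frac{1+\lambda\|x\|_{J^{-1}}^2/w^2}{1+\lambda\|x\|_{H^{-1}}^2/w^2}\le0.$$
If $w>\max\{\tau,2\|x\|_{J^{-1}}\}$, then $w=\|x\|_{H^{-1}}$, and the logarithm is at most $\log\frac{1+\lambda/4}{1+\lambda}\le-\lambda/2$. If also $u\ge-w$, the update has probability at least $F(w)\ge g_-w^\nu$. In every other case the claimed upper bound is nonnegative.

For part 3, note that $H/2\preceq H^+\preceq H$. The matrix $4J$ is feasible for $H^+$, and $2W(4J)\le W(J)$. This gives the first inequality. Next, the quadratic
$$t\mapsto\tfrac12\|t-\theta\|_H^2+\tfrac12\|t\|_{H_0}^2$$
equals $\|t-\theta^+\|_{H^+}^2$ plus its nonnegative minimum. Evaluate it at $\theta_*$ and use Lemma A.1. ∎

We can now prove the theorem. Let $A=40/(\lambda g_-^2)$ and $L=\Psi+A\Gamma_s$. When Lemma A.2 is added to $A$ times Lemma A.3(2), the terms containing $\mathbf 1\{u\ge-w\}$ cancel. Averaging over $x$ and using $sW(J)\le2d$ gives
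$$\mathbb E[L'-L\mid\theta,H]\le-R/4+C(\tau^\nu+d/s).$$
Let $R_t$ be the risk before step $t$ of the epoch. Since $s\le n$ and $d\le n\tau^\nu$, summing gives
$$\mathbb EL_{\rm end}+\frac14\sum_{t=1}^s\mathbb ER_t\le\mathbb EL_{\rm start}+Cn\tau^\nu. \tag{14}$$

The matrix $H$ increases during an epoch, so $\Gamma_s(H_{\rm end})\le sW(H_{\rm end})\le\sum_tR_t$. Hence
$$\mathbb E\big[\Psi_{\rm end}+(A+\tfrac14)\Gamma_s(H_{\rm end})\big]\le\mathbb EL_{\rm start}+Cn\tau^\nu.$$
Because $A/(A+\frac14)\ge\frac12$, Lemma A.3(3) shows that the next epoch starts with
$$\mathbb EL_{\rm next}\le\frac A{A+1/4}\,\mathbb EL_{\rm start}+Cn\tau^\nu.$$
The first epoch starts with $L\le8d+A$. By induction, $\mathbb EL_{\rm start}\le Cn\tau^\nu$ in every epoch.

The last epoch has $s\ge n/16$. Applying (14) to it gives $s^{-1}\sum_t\mathbb ER_t\le C\tau^\nu$, and the left side is the expected risk of the returned state. Lemma A.1 gives the bound on $\mathbb P[X\notin\mathcal E]$. ∎

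### A.2 Proof of Theorem 3.2

Coverage is that of split conformal prediction. By (8), it remains to prove $\mathrm{Dev}\le C\tau^{1+\nu/2}/\sqrt\alpha$. If $n<4$ or $\tau>1$, this follows from $\mathrm{Dev}\le2$. Otherwise we have $\alpha\le\tau^\nu\le\tau\le1$. Applying (7) to $\mathcal C$ and $\mathcal C^*$ gives
$$\mathrm{Dev}(\mathcal C)\le\mathbb E|\mathcal C(X)\setminus I(X)|+\tau/2.$$

Condition on the four fits. For half $j\in\{1,2\}$, let $R^{(j)}$ be the sum of its two risks, let $\mathcal E_j$ be its ellipsoid, and let $p_j=\mathbb P_X[X\notin\mathcal E_j]$.

At least $\lfloor\alpha(m+1)\rfloor\ge\alpha(m+1)/2$ calibration scores are no smaller than $\hat q$. Summing the squared scores and using Jensen's inequality gives
$$\mathbb E[\hat q\mid\text{fits}]\le\sqrt{2(R^{(1)}+R^{(2)})/\alpha}.$$

Let $x\in\mathcal E_j$. By (11), the lower fit of half $j$ forces every $y\in\mathcal C(x)$ to satisfy
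$$y\ge\theta^\top x-\tau/4-\hat qw\ge a(x)-(1+\hat q)(|u|+w).$$
The upper fit gives the symmetric bound. Also $|u|+w\le\tau^{1-\nu}(|u|+w)w^{\nu-1}$. Given the fits, $\hat q$ is independent of the test point. Using the half with the smaller risk, we get
$$\mathbb E\big[|\mathcal C\setminus I|\,\big|\,\text{fits}\big]\le2(p_1+p_2)+\tau^{1-\nu}\Big(R^{(1)}+\sqrt{2/\alpha}\,\big(R^{(2)}\sqrt{R^{(1)}}+R^{(1)}\sqrt{R^{(2)}}\big)\Big).$$
The two halves are independent. Theorem 3.1 and Jensen's inequality therefore bound the expectation of the right side by $C(\tau^\nu+\tau+\tau^{1+\nu/2}/\sqrt\alpha)$. The last term dominates. ∎

## Appendix B: Proofs of Results for Arbitrary Procedures

Let $k(y)=\nu y^{\nu-1}\mathbf 1\{y>0\}$. Define a density on $[0,1]$ by
$$g(y)=k(y)\quad(y\le1/2),\qquad g(y)=(2^\nu-1)k(1-y)\quad(y>1/2).$$
In Sections B.1 and B.2, constants depend only on $\nu$.

### B.1 Proof of Theorem 4.1

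We prove part (a) first.

**Parameters.** Let $\ell=\lceil\nu\rceil+1$, $c_1=1/(500(\ell+1)^\nu)$ and $s=\lceil192\cdot6^\nu\alpha N\rceil$. For a prime $p$, set
$$K=\lceil\log_3(12p^2)\rceil,\qquad B=\Big\lfloor\frac{p^2}{2K}\Big\rfloor,\qquad T=\frac{(\alpha B)^{1/\nu}}3,$$
$$h=\frac{c_1T}{K^2},\qquad \Delta=ph,\qquad M=\Big\lfloor\frac{(\Delta/3)^\nu}{8\alpha}\Big\rfloor.$$
For $p$ above a threshold depending only on $\nu$, we have $p>\ell$ and
$$h^\nu\ge\alpha,\qquad \Delta\ge3T,\qquad 1\le M\le p^{\nu+2},\qquad \Delta\asymp\frac{\alpha^{1/\nu}p^{1+2/\nu}}{(\log p)^{2+1/\nu}}.$$

Choose the largest prime for which
$$3sp^2\le d\qquad\text{and}\qquad\Delta\le1/16. \tag{15}$$
Since $s\asymp\alpha N$, this prime exceeds any given threshold once $c_0$ is small. The next prime is at most $2p$ and violates (15). So either $\Delta\ge c$ or $p^2\asymp\kappa$. In both cases,
$$\Delta\ge c\min\{1,\mathsf r/(\log\kappa)^{2+1/\nu}\}.$$
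It suffices to show that the excess length is at least $\Delta/24$.

The next lemma moves the end of a density in a way that becomes almost invisible after smoothing.

**Lemma B.1.** *Let $\beta$ be the density of a sum of $K+1$ independent uniform variables on $[0,T/(2K)]$. For $t\in[0,\ell h]$ there is a function $\phi_t$ supported in $[-t,T/40]$, with $\int\phi_t=0$ and $\phi_0=0$, such that:*

1. *$k(y)+\phi_t(y)=k(y+t)$ for $y<h$, and $|\phi_t(y)|\le k(y)/2$ for $y\ge h$;*
2. *$\|\phi_t*\beta\|_1\le3^{-K}\|\phi_t\|_1$.*

*Proof.* Let $\psi(y)=(k(y+t)-k(y))\mathbf 1\{y<h\}$. It is nonnegative, is supported in $[-t,h]$, and has mass at most $((\ell+1)h)^\nu$.

Let $P_i$ be the Legendre polynomials transported to $[h,T/40]$, an interval of length $L\ge T/80$. Define
$$\pi=\sum_{i<K}\frac{2i+1}L\Big(\int\psi P_i\Big)P_i,\qquad \phi_t=\psi-\pi\mathbf 1_{[h,T/40]}.$$
By orthogonality, $\phi_t$ integrates every polynomial of degree less than $K$ to zero.

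The standard Legendre polynomial of degree $i$ is bounded in absolute value by $1$ on $[-1,1]$, and by $e^{iv}$ at $\pm\cosh v$ for real $v\ge0$. The support of $\psi$ corresponds to arguments of absolute value at most
$$1+160(\ell+1)c_1/K^2\le\cosh(1/K).$$
Thus $|P_i|\le e$ on that support. On $[h,T/40]$ it follows that
$$|\pi|\le\frac{80K^2}T\,e\,((\ell+1)h)^\nu\le\tfrac12h^{\nu-1}\le\tfrac12k.$$
This proves part 1.

Differentiating $K$ of the uniform factors gives $\|\beta^{(K)}\|_1\le(4K/T)^K$. Expand $\beta(\cdot-y)$ in $y$ to degree $K-1$. The remainder has $L^1$ norm at most $|y|^K\|\beta^{(K)}\|_1/K!$, and the polynomial part vanishes against $\phi_t$. Since $|y|\le T/40$ on the support of $\phi_t$,
$$\|\phi_t*\beta\|_1\le\frac{(K/10)^K}{K!}\|\phi_t\|_1\le(e/10)^K\|\phi_t\|_1.\qquad∎$$

**Covariates.** Choose $M\le p^{\ell+1}$ distinct polynomials of degree at most $\ell$ over $\mathbb F_p$. Let $\chi_1,\dots,\chi_M\in\{0,1\}^{p^2}$ be the indicators of their graphs, and put $\chi_0=0$. For $j\ge1$ we have $\langle\chi_j,\chi_j\rangle=p$, and $0\le\langle\chi_i,\chi_j\rangle\le\ell$ when $i\ne j$.

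Draw a block $b\in[s]$, an index $j\in[M]$ and labels $v_1,\dots,v_{2K}\in[B]$, all independently and uniformly. Set
$$X=\big(1,\ e_b\otimes(\chi_j,e_{v_1},\dots,e_{v_{2K}})\big).$$
This vector has $1+s(p^2+2KB)\le d$ coordinates, and we pad it with zeros.

**Prior.** Independently for each block, let $J_b=0$ with probability $1/2$, and otherwise let $J_b$ be uniform on $[M]$. Independently, let $\zeta_{b,l,i}$ be i.i.d. uniform on $[0,T/(2K)]$, for $l\in[2K]$ and $i\in[B]$. Define the linear functions
$$z(x)=\sum_{l=1}^{2K}\zeta_{b,l,v_l}\in[0,T],\qquad t(x)=h\langle\chi_{J_b},\chi_j\rangle,\qquad a(x)=z(x)-t(x).$$
Call $x$ a *spike* if $j=J_b$. Then $t=\Delta$ at a spike, and $0\le t\le\ell h$ elsewhere.

**Responses.** Let $g_z(y)$ equal $k(y-z)$ for $y<2T$ and $g(y)$ for $y>3T$. On $[2T,3T]$ let it equal the constant that makes it a density. That constant lies in $[T^{\nu-1},3^\nu T^{\nu-1}]$.

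- Away from spikes, $Y$ has density $g_z(y)+\phi_t(y-z)$.
- At a spike, $Y$ has density $k(y-z+\Delta)$ for $y<\Delta$, and $g(y)-4\sigma\mathbf 1_{[1/4,1/2]}(y)$ for $y\ge\Delta$. Here $\sigma=(2\Delta-z)^\nu-\Delta^\nu\in[0,8^{-\nu}]$, so the subtracted term is at most $g/2$.

Each of these functions has total mass one and support $[a,1]$, with $|a|\le1/16$. By Lemma B.1(1) and the bounds just given, it is within constant factors of $(y-a)^{\nu-1}$ on $(a,1/2]$. Above $1/2$ it equals $g$. So Assumption 3.2 holds when $c_0$ is small.

Each density equals $k(y-a)$ below $a+h$, and $h^\nu\ge\alpha$. Hence $q_{\alpha/2}(x)=a(x)+(\alpha/2)^{1/\nu}$, which is linear. The upper quantile is constant. Every distribution in the family therefore belongs to $\mathfrak P_0$.

**Lemma B.2.** *Let $Q_{b,j}$ be the law of the sample given $J_b=j$, averaged over the rest of the prior. Then $\mathrm{TV}(Q_{b,j},Q_{b,0})\le1/4$.*

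*Proof.* By convexity we may fix the hidden variables of the other blocks. Obtain $Q'$ from $Q_{b,j}$ by replacing the spike density in block $b$ with $g_z$. The spike density exceeds $g_z$ only below $\Delta$, where its mass is at most $(2\Delta)^\nu$. Thus
$$\mathrm{TV}(Q_{b,j},Q')\le\frac{N(2\Delta)^\nu}{sM}\le\frac{16\cdot6^\nu\alpha N}s\le\frac1{12}.$$

It remains to compare $Q'$ with $Q_{b,0}$. Call an observation *low* if it lies in block $b$ and has $Y\le3T$. Under both laws, an observation in block $b$ is low with probability $(3T)^\nu=\alpha B$, whatever its covariate and whatever $\zeta_b$. Its density above $3T$ is always $g$.

Let $\mathcal F$ record all covariates, the set $\mathcal L$ of low observations, and all responses outside $\mathcal L$. Then $\mathcal F$ has the same law in both experiments and is independent of $\zeta_b$. By Markov's inequality,
$$\mathbb P[|\mathcal L|>B/12]\le12\alpha N/s\le1/12.$$

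Given $\mathcal L$, the labels of the low observations are independent and uniform. Call label $l$ of a low observation *shared* if another low observation has the same $v_l$. If $|\mathcal L|\le B/12$, this has probability at most $1/12$, independently over $l$. A given low observation then has $K$ or more shared labels with probability at most $\binom{2K}K12^{-K}\le3^{-K}$. Hence, outside an event of probability $(1+B3^{-K})/12$, we have $|\mathcal L|\le B/12$ and every low observation has $K+1$ unshared labels.

Fix such an $\mathcal F$. Select $K+1$ unshared labels for each low observation, and condition on all entries of $\zeta_b$ other than those selected. Then $z_i=z_i'+\xi_i$ for $i\in\mathcal L$, where $z_i'$ is fixed and the $\xi_i$ are independent with density $\beta$.

The low responses are now independent in both experiments. Their conditional densities differ by
$$(\phi_{t_i}*\beta)(\cdot-z_i')/(3T)^\nu,$$
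with $t_i=0$ at a replaced spike. Also $\|\phi_t\|_1\le2(3T)^\nu$, because a translate of $\phi_t$ is a difference of two nonnegative functions of mass $(3T)^\nu$. By Lemma B.1(2), each low response contributes at most $3^{-K}$ to the total variation. Altogether,
$$\mathrm{TV}(Q_{b,j},Q_{b,0})\le\tfrac1{12}+\tfrac1{12}+\tfrac16B3^{-K}\le\tfrac14.\qquad∎$$

**From validity to length.** Let $D=[-\Delta/3,0)$. At a spike, the density on $D$ is at least $(\Delta/3)^{\nu-1}$, since $z\le T\le\Delta/3$.

For a test point with block $b$ and index $j$, let $\mu_{b,j}\in[0,1]$ be the average of $|D\setminus\mathcal C(x)|/|D|$ over its labels and the randomization of the procedure. This is a function of the sample. We have $\mathbb P[J_b=j]=1/(2M)$, so averaging (1) over the prior gives
$$\frac1{sM}\sum_{b,j}\mathbb E_{Q_{b,j}}\mu_{b,j}\le\frac{2M\alpha}{(\Delta/3)^\nu}\le\frac14.$$
By Lemma B.2, the same average under $Q_{b,0}$ is at most $1/2$.

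With probability $1/2$ the test block has $J_b=0$, and then $D$ is disjoint from $I(X)$. Under the prior, it follows that $\mathbb E|\mathcal C\setminus I|\ge|D|/4=\Delta/12$.

Finally, $|\mathcal C|-|\mathcal C^*|\ge|\mathcal C\setminus I|-|I\setminus\mathcal C|$. By (7), $\mathbb E|I\setminus\mathcal C|\le C\alpha^{1/\nu}\le C\Delta/p$. For large $p$, the average excess length is thus at least $\Delta/24$. This proves part (a).

**Part (b).** Take $z\equiv0$ and $h=(\alpha p^2)^{1/\nu}/\ell$. Keep the definitions of $s$, $\Delta$, $M$ and the spike density, and choose $p$ by (15). Use the density $g$ away from spikes. We still have $h^\nu\ge\alpha$ and $1\le M\le p^{\nu+2}$.

The lower quantile now differs from the linear function $(\alpha/2)^{1/\nu}-t(x)$ by at most
$$\ell h\le(\alpha d/s)^{1/\nu}\le(d/N)^{1/\nu}.$$
So the family lies in $\mathfrak P_\eta$. In Lemma B.2 we have $Q'=Q_{b,0}$, and only its first estimate is needed. The rest of the argument is unchanged. Now $\Delta\asymp\alpha^{1/\nu}p^{1+2/\nu}$, so $\Delta\ge c\min\{1,\mathsf r\}$. ∎

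### B.2 Proof of Proposition 4.1

Let $d'=\min\{d-1,N\}$. For $2\le i\le d'+1$, give each of the points $e_1\pm e_i$ probability $1/(4N)$. Put the remaining mass, at least $1/2$, on $e_1$. Draw independent uniform signs $\omega_i$, and let
$$Y=U-\tfrac12+\tfrac12\sum_{i=2}^{d'+1}\omega_iX_i,$$
where $U\sim g$ is independent of $X$. This law lies in $\mathfrak P_0$. At $e_1\pm e_i$ the support is $[-1,0]$ or $[0,1]$, according to $\omega_i$.

The length of $\mathcal C(x)\cap\mathcal Y$ is the positive part of a concave function of $x$. So if $|\mathcal C(e_1)|\le3/2$, then for each $i$ this length is at most $3/2$ at one of the points $e_1\pm e_i$. At that point the band misses a set of measure at least $1/4$ in $[-1,0]$ or in $[0,1]$.

If coordinate $i$ never appears in the sample, then $\omega_i$ is still uniform given the sample. By (6), the miscoverage at that point is then at least a constant $c_2>0$.

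The number $W\le d'$ of unseen coordinates has $\mathbb EW\ge d'/2$. Hence
$$\alpha\ge\frac{c_2}{4N}\,\mathbb E\big[W\mathbf 1\{|\mathcal C(e_1)|\le3/2\}\big]\ge\frac{c_2d'}{4N}\Big(\frac12-\mathbb P\big[|\mathcal C(e_1)|>3/2\big]\Big).$$
For small $c_0$ we have $\alpha\le c_2d'/(16N)$, so the last probability is at least $1/4$. Since $|\mathcal C^*(e_1)|\le1$, the deviation averaged over the signs is at least $\frac12\cdot\frac14\cdot\frac12=\frac1{16}$. ∎

### B.3 Proofs of Corollaries 4.1 and 4.2

For Corollary 4.1, take $m=\lceil1/\alpha\rceil-1\le N/2$ and $n=N-m$. Theorem 3.2 and $\mathrm{Dev}\le2$ give the upper bound, because $\alpha^{1/\nu}\le\mathsf r$. Theorem 4.1 gives the lower bounds.

For the upper bound in Corollary 4.2, take the same $m$ and $n=\lceil Cd(\alpha\epsilon^2)^{-\nu/(\nu+2)}\rceil$ in (10).

For the lower bound, suppose first that $\alpha N<1/12$. Let $X=e_1$ and $Y\sim g$. Consider also the law in which $Y$ is replaced, with probability $1/(N+1)$, by a uniform variable on $[-1,0]$. With probability at least $1/(e(N+1))$, only the test response is replaced. Validity under this second law implies that, under the first,
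$$\mathbb E\big|[-1,0]\setminus\mathcal C\big|\le e\alpha(N+1)\le1/2.$$
By (7), the excess length is at least $1/2-C\alpha^{1/\nu}>\epsilon$. Thus any procedure meeting the tolerance has $N\ge1/(12\alpha)$.

Now put $\Lambda=\epsilon\alpha^{-1/\nu}\in[1,1/\alpha]$. Either $\kappa<1/c_0$, or Theorem 4.1(a) gives
$$\kappa^{(\nu+2)/(2\nu)}\le C\Lambda(\log\kappa)^{2+1/\nu}.$$
In the second case $\log\kappa\le C\log(1/\alpha)$. In both cases $\kappa\le C\Lambda^{2\nu/(\nu+2)}\log^4(1/\alpha)$. Substituting $N=d/(\alpha\kappa)$ completes the proof. ∎
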